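\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}

\begin{document}

\title[Maxima on a vertex of a translated simplex]{Maxima on a vertex of a translated simplex:\\ a threshold at degree eleven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous polynomial, relative maximum, simplex, Gaussian extremes}
\subjclass[2020]{46G25, 60G15, 60G70}

\begin{abstract}
Pinasco, Smucler and Zalduendo showed that a Gaussian homogeneous polynomial of fixed degree $k>4$ has, with probability tending to one, a relative maximum at some vertex of the zero-centered regular $n$-simplex. We determine the degrees for which this survives a translation of the simplex, whose edges have length $\sqrt2$. For $2\le k\le 10$ the probability tends to one under all translations of length $o(\sqrt{\log n})$, and is at least $1/2-o(1)$ under arbitrary ones. For each fixed $k\ge 11$ there are translations of bounded length under which it tends to zero, like a power of $n$ that we compute. For each fixed $k\geq 2$ we also construct zero-centered non-regular simplices for which the probability is polynomially small, and $1$-symmetric polyhedral norms for which it is exponentially small. A lower bound in terms of the number of vertices matches these two rates up to the constant in the exponent.
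\end{abstract}

\maketitle

\section*{Introduction}

The question of whether homogeneous polynomials in many variables tend to attain their maxima at vertices goes back to Carando and Zalduendo \cite{CZ}. It has been studied on the unit ball of $\ell_1^n$ (\cite{PGV}, \cite{PZ1}) and at a single vertex of prescribed sharpness \cite{PZ2}. More recently, Pinasco and Zalduendo \cite{PZ3} proved that the vertices of the cube almost norm a random polynomial. Chen \cite{Chen} proved that a Gaussian quadratic form is optimized at a vertex of the probability simplex with probability tending to one. For a large class of polytopes, Sellke \cite{Sellke} showed that near-maximizers of spin glass Hamiltonians lie close to faces of small relative dimension.

Our starting point is the work of Pinasco, Smucler and Zalduendo \cite{PSZ}. Let $P$ be a random $k$-homogeneous polynomial, distributed according to the Gaussian measure of the Bombieri norm. For a polytope $K$, write $p_k(K)$ for the probability that $P$, restricted to $K$, has a relative maximum at some vertex. Let $\Delta_n$ be the zero-centered regular $n$-simplex with edges of length $\sqrt2$. It is shown in \cite{PSZ} that a given vertex of $\Delta_n$ is a relative maximum with probability $n^{-1/k+o(1)}$. It is also shown that for $k>4$ the $n+1$ vertices behave almost independently, so that $p_k(\Delta_n)\to1$.

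We ask how much of this depends on the position of the simplex. A translation changes neither the number of vertices nor their sharpness. The answer nevertheless depends on the degree, which is always fixed as $n\to\infty$. For $2\le k\le10$ we prove that $p_k(\Delta_n+z_n)\to1$ whenever $\|z_n\|=o(\sqrt{\log n})$, and that $o$ cannot be replaced by $O$. For the same degrees, $p_k(\Delta_n+z_n)\ge 1/2-o(1)$ with no restriction on $z_n$. In contrast, if $a$ is a vertex of $\Delta_n$, then
\[
p_k\bigl(\Delta_n+\tfrac35(k-1)a\bigr)\longrightarrow0\qquad\text{for every }k\ge 11 .
\]
So $p_k$ is bounded away from zero on the class of all regular simplices exactly when $k\le10$ (Theorem \ref{main}). We find the exponent of the decay. For sufficiently large fixed $k$ and a suitable translation, all the vertices together are asymptotically no more likely to carry a maximum than a single vertex of $\Delta_n$ is.

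Without regularity the conclusion of \cite{PSZ} fails in every degree $k\ge2$, even for zero-centered simplices with comparable edges. It also fails for the unit balls of certain norms that are invariant under permutations and sign changes of the coordinates (Theorem \ref{examples}). To our knowledge these are the first polytopes for which $p_k$ is shown to tend to zero.

All the examples rest on one mechanism. Consider a pyramid whose base has many vertices and is displaced from the origin along the axis. A vertex of the base can beat the other base vertices only if $P$ is large and positive there. Homogeneity then makes $P$ increase along the axis, and the vertex loses to the apex. The apex in turn loses to some vertex of the base. Counting vertices does not detect this: under bounded translations of $\Delta_n$ the expected number of vertex maxima always tends to infinity. In the bad positions this expectation comes from rare values of one coefficient shared by all the base vertices, much as in the generalized random energy model \cite{Derrida}. To handle the dependence we separate out that coefficient, in the spirit of Steck's formula for orthant probabilities \cite{Steck}. For the positive results we select a vertex by an extreme order statistic, as is done for quadratic forms in \cite{Chen}, but the statistic has to be adapted to the translation.

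Section 1 sets up the model and proves a lower bound valid for every polytope. Section 2 computes the gradients at the vertices of a translated simplex and locates the critical degree. Section 3 proves the results on translations, and Section 4 contains the zero-centered examples.

\section{Gaussian polynomials and vertices}

The degree $k\ge2$ is fixed. The letters $c,C$ denote positive constants that may depend on $k$ and on other fixed parameters, but not on $n$. We write $X_n=\OP(x_n)$ if $X_n/x_n$ is tight, and $X_n=\oP(x_n)$ if it tends to zero in probability. The letter $g$ denotes a standard Gaussian vector, and $\phi,\Phi$ are the standard normal density and distribution function.

The random polynomial is
\[
P(x)=\sum_{|\nu|=k}\Bigl(\frac{k!}{\nu!}\Bigr)^{1/2}g_\nu x^\nu ,
\]
with independent standard normal coefficients $g_\nu$. Since $\E P(x)P(y)=\la x,y\ra^k$, it has this form in every orthonormal basis, and so does its restriction to a subspace. We may therefore enlarge the ambient space at will. Also, $p_k(K)$ is unchanged by linear isometries and by homotheties centered at the origin.

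We can realize $P(x)$ as the inner product of $x^{\otimes k}$ with a standard Gaussian tensor. This shows that, for points of the Euclidean unit ball,
\begin{equation}\label{lip}
\bigl\|\la\nabla P(x),y\ra-\la\nabla P(x'),y'\ra\bigr\|_{L^2}\le k^2\bigl(\|x-x'\|+\|y-y'\|\bigr).
\end{equation}
For $v\ne0$ put $\hat v=v/\|v\|$ and $G(v)=k^{-1/2}\nabla P(\hat v)$, which is a positive multiple of $\nabla P(v)$. Differentiating the covariance gives
\begin{equation}\label{cov}
\E\,\la G(v),x\ra\la G(v),y\ra=\la x,y\ra+(k-1)\la\hat v,x\ra\la\hat v,y\ra .
\end{equation}
If $P$ has a maximum at $v\neq 0$ relative to a convex set $K$, then $\la G(v),x-v\ra\le0$ for all $x\in K$. Conversely, a nonzero vertex $v$ of a polytope is a relative maximum if this inequality is strict for every other vertex $x$.

We use three standard facts; see \cite[Chapter 2]{AT} and \cite[Chapters 1 and 2]{LLR}.
\begin{itemize}
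\item[(G1)] (Sudakov--Fernique.) If two finite centered Gaussian families satisfy $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max X_i\le\E\max Y_i$.
\item[(G2)] The maximum of a finite centered Gaussian family with variances at most $\sigma^2$ exceeds its mean by $u>0$ with probability at most $e^{-u^2/2\sigma^2}$. The same holds for deviations below the mean.
\item[(G3)] Let $X_{(1)}>X_{(2)}$ be the two largest of $M$ independent standard normal variables. Put $s=\sqrt{2\log M}$ and define $\ell$ by $M(1-\Phi(\ell))=1$. As $M\to\infty$ we have $\ell\sim M\phi(\ell)\sim s$ and $X_{(1)}=\ell+\OP(1/s)$, and $s(X_{(1)}-X_{(2)})$ converges in law to an exponential variable.
\end{itemize}

The following bound limits how bad an example can be.

\begin{proposition}\label{lower}
If $K$ is a polytope with $M\ge2$ vertices, then $p_k(K)\ge 1/(2\sqrt k\,M)$.
\end{proposition}

\begin{proof}
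Let $v(g)$ be the almost surely unique vertex that maximizes $\la g,\cdot\ra$. By \eqref{cov}, the density of $G(v)$ with respect to the standard Gaussian measure is $k^{-1/2}\exp\bigl(\frac{k-1}{2k}\la\hat v,\cdot\ra^2\bigr)$. Integrate this over the normal cone at $v$ and sum over $v$. The expected number of nonzero vertices that are relative maxima equals
\begin{equation}\label{mean}
k^{-1/2}\,\E\Bigl[\exp\Bigl(\frac{k-1}{2k}\,\frac{\la v(g),g\ra^2}{\|v(g)\|^2}\Bigr);\ v(g)\ne0\Bigr].
\end{equation}
Since $K$ has a nonzero vertex, $\PP(v(g)=0)\le1/2$. So \eqref{mean} is at least $1/(2\sqrt k)$. It is also at most $Mp_k(K)$.
\end{proof}

For $K=\Delta_n+z_n$ with $z_n$ bounded, the vertices are bounded and $\la v(g),g\ra=(1+\oP(1))\sqrt{2\log n}$. Thus \eqref{mean} is at least a positive power of $n$ for large $n$, as claimed in the introduction.

\section{The translated simplex and the critical degree}

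Let $q_0,q_1,\dots,q_M$ be an orthonormal basis, with coordinates $x_0,\dots,x_M$, and let $t\ge0$. The points
\[
u_i=tq_0+q_i\qquad(1\le i\le M)
\]
span a regular simplex, which will serve as a model for all translates of $\Delta_n$. Let $\xi_0$ be the coefficient $g_\nu$ of $x_0^k$. Let $\xi_{i,l}$ be that of $x_0^{k-l}x_i^l$, and put $\xi_i=(\xi_{i,1},\dots,\xi_{i,k})\in\R^k$. Define the number $b$ and the vectors $\alpha,\beta\in\R^k$ by
\[
b=\Bigl(\frac{t^2}{1+t^2}\Bigr)^{\frac{k-1}2},\qquad
\alpha_l=\frac{l\binom kl^{1/2}t^{k-l}}{\sqrt k\,(1+t^2)^{\frac{k-1}2}},\qquad
\beta_l=\frac{(k-l)\binom kl^{1/2}t^{k-l-1}}{\sqrt k\,(1+t^2)^{\frac{k-1}2}},
\]
with $\beta_k=0$. They depend continuously on $t$. Note that $\alpha_1=b$ and $\alpha_k>0$, so $\alpha\neq\beta$. Differentiating $P$, we get for $j\notin\{0,i\}$
\begin{equation}\label{grad}
\begin{aligned}
\la G(u_i),q_i\ra&=\la\alpha,\xi_i\ra,\\
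\la G(u_i),q_0\ra&=\la\beta,\xi_i\ra+\sqrt k\,b\,\xi_0,\\
\la G(u_i),q_j\ra&=b\,\xi_{j,1}+\sqrt{1-b^2}\,\eta_{ij}.
\end{aligned}
\end{equation}
Here $\eta_{ij}$ is a combination of the coefficients of the monomials $x_jx_i^lx_0^{k-1-l}$ with $1\le l\le k-1$. By \eqref{cov} it is standard normal. For each fixed $i$, the $\eta_{ij}$ are independent of one another and of $\xi_0,\dots,\xi_M$. Comparing \eqref{grad} with \eqref{cov} also gives
\begin{equation}\label{gram}
\|\alpha\|^2=1+\frac{k-1}{1+t^2},\quad \la\alpha,\beta\ra=\frac{(k-1)t}{1+t^2},\quad
\|\beta\|^2=1+\frac{(k-1)t^2}{1+t^2}-kb^2 .
\end{equation}

We now describe how a candidate vertex is selected. Given a unit vector $\omega\in\R^k$, let
\[
L_i=\la\omega,\xi_i\ra,\qquad I=\operatorname*{arg\,max}_{1\le i\le M}L_i,\qquad
\Gamma_j=b\,\xi_{j,1}+\sqrt{1-b^2}\,\eta_{Ij}\quad(1\le j\le M),
\]
where the $\eta_{ii}$ are additional independent standard normal variables. Thus $\Gamma_j=\la G(u_I),q_j\ra$ for $j\ne I$. Given $\xi_0,\dots,\xi_M$, the row $(\eta_{Ij})_j$ is a standard Gaussian vector. Consequently:
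\begin{itemize}
\item[(S1)] The pairs $(L_j,\Gamma_j)$ are independent, each with standard normal marginals and correlation $b\,\omega_1$. The family $(\xi_j,\Gamma_j)_{j\ge1}$ is independent of $\xi_0$.
\item[(S2)] The index $I$ is uniformly distributed, and $\xi_I-L_I\omega$ is a standard Gaussian vector of $\omega^\perp$. In particular $\xi_I=s\,\omega+\oP(s)$, where $s=\sqrt{2\log M}$.
\end{itemize}

The vertex $u_I$ beats the other $u_j$ when $\la\alpha,\omega\ra>1$. We shall see that it beats a vertex lying on the axis when $\la\alpha-\beta,\omega\ra>0$. Whether both can be arranged is decided by the distance from the origin to a ray. Put
\begin{equation}\label{V}
V_t(\mu)=\|\alpha+\mu(\alpha-\beta)\|^2=(1+\mu)^2+\mu^2+\frac{(k-1)(1+\mu-\mu t)^2}{1+t^2}-kb^2\mu^2
\end{equation}
and
\[
d_k(t)=\min_{\mu\ge0}V_t(\mu)^{1/2}.
\]

\begin{lemma}\label{degree}
If $2\le k\le10$, then $d_k(t)>1$ for every $t\ge0$. If $k\ge11$, then $d_k(t)>1$ for $0\le t\le1$, while $d_k\bigl(\frac35(k-1)\bigr)<1$.
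\end{lemma}

\begin{proof}
Write $m=k-1$. We have $V_t(0)>1$. For $\mu>0$ and $r=1+1/\mu$,
\[
V_t(\mu)-1=\mu^2\Psi(r),\qquad \Psi(r)=2r+\frac{m(r-t)^2}{1+t^2}-kb^2 .
\]
The parabola $\Psi$ satisfies $\Psi(1)=\|\alpha-\beta\|^2>0$ and has its minimum at $r_*=t-(1+t^2)/m$. So $d_k(t)>1$ unless $r_*>1$, that is, unless $(m,t)$ belongs to
\[
\Omega=\{(m,t)\in(0,\infty)^2:\ t(m-t)>m+1\}.
\]
On $\Omega$ we have $1<t<m-1$ and $\Psi(r_*)=kb^2(R(m,t)-1)$, where
\[
R(m,t)=\frac{2mt-1-t^2}{m(m+1)}\,(1+t^{-2})^m .
\]
Hence, on $\Omega$, the sign of $d_k(t)-1$ is that of $R(m,t)-1$.

The set $\Omega$ is stable under the dilations $(m,t)\mapsto(\lambda m,\lambda t)$ with $\lambda\ge1$. We claim that $R$ decreases along them. Put $A=2mt-1-t^2$, $y=t+1/t$ and $x=1/(1+t^2)<1/2$. Since $\log(1+t^{-2})=-\log(1-x)\le x+x^2$ and $x-x^2=y^{-2}$,
\begin{align*}
\frac{d}{d\lambda}\Big|_{\lambda=1}\log R(\lambda m,\lambda t)
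&=\frac2A+\frac1{m+1}+m\bigl(\log(1+t^{-2})-2x\bigr)\\
&\le\frac2A+\frac1{m+1}-\frac m{y^2}.
\end{align*}
Membership in $\Omega$ reads $t(m-y)>m$, so $A=t(2m-y)>tm>m^2/(m-y)$. By convexity, $m/y^2\ge1/m+2(m-y)/m^2$. The derivative is therefore less than $\frac1{m+1}-\frac1m<0$, which proves the claim.

Now $(10,6)\in\Omega$ and
\[
R(10,6)=\frac{83}{110}\Bigl(\frac{37}{36}\Bigr)^{10}<\frac{83}{110}\,e^{10/36}<\frac{83}{110}\cdot1.321<1 .
\]
Dilating this point settles the case $k\ge11$.

For $k\le10$, the claim reduces us to proving that $R(9,t)>1$ for $1<t<8$. From $(1+t^{-2})^9\ge1+9t^{-2}+36t^{-4}$ we obtain
\[
90t^4\bigl(R(9,t)-1\bigr)\ge(18t-1-t^2)(t^4+9t^2+36)-90t^4=t\,h(t)+36(t-1),
\]
where
\[
h(t)=(t-5)^2\bigl(t^2(8-t)+5t+12\bigr)-50(t-5)+62 .
\]
On our interval $h(t)\ge12(t-5)^2-50(t-5)+62$. This is positive because $50^2<4\cdot12\cdot62$.
\end{proof}

\section{Attaining and missing maxima as $n$ grows}

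Put $N=n+1$ and identify $\R^n$ with $S=\{x\in\R^N:\sum x_i=0\}$. The vertices of $\Delta_n$ are $a_i=e_i-\frac1N\sum_je_j$, and we write $a=a_N$.

We first reduce an arbitrary translate to the model of Section 2. Given $z_n\in S$, write $z_n-\frac1N\sum_je_j=t\zeta$, where $\zeta$ is a unit vector and $t=(\|z_n\|^2+1/N)^{1/2}$. The vertices of $\Delta_n+z_n$ are $v_i=t\zeta+e_i$. Adjoin a unit vector $e_0$ orthogonal to $\R^N$, and define
\[
q_0=\zeta,\qquad q_j=e_j-\zeta_j(\zeta-e_0)\quad(1\le j\le N).
\]
These vectors are orthonormal, and
\begin{equation}\label{change}
e_j=q_j+\zeta_j(q_0-e_0),\qquad e_0=\sum_{j=1}^N\zeta_jq_j,\qquad \|v_i-u_i\|=\sqrt2\,|\zeta_i| .
\end{equation}
We use the notation of Section 2 with $M=N$. The unit vector $\omega$ may depend on $n$.

\begin{lemma}\label{transfer}
For any sequence $z_n$ there are random variables $\ve_n=\OP(s^{-9})$ and $\delta_n=\oP(s)$ with the following property. Outside an event of probability $o(1)$, the vertex $v_I$ is a relative maximum of $P$ on $\Delta_n+z_n$ whenever
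\begin{equation}\label{two}
\la\alpha,\xi_I\ra>\max_{j\ne I}\Gamma_j+\ve_n\qquad\text{and}\qquad
\la\alpha,\xi_I\ra>|\la\beta,\xi_I\ra|+\delta_n .
\end{equation}
\end{lemma}

\begin{proof}
Since $I$ is uniform, $\E\zeta_I^2=1/N$. So we may assume that $|\zeta_I|\le N^{-1/4}$. For every $i$ with $|\zeta_i|\le N^{-1/4}$ we have $\|\hat v_i-\hat u_i\|\le CN^{-1/4}$, because $\|u_i\|\ge1$. By \eqref{lip} and a union bound over the pairs $(i,j)$,
\[
\max_{1\le j\le N}|\la G(v_I)-G(u_I),e_j\ra|=\OP(sN^{-1/4}).
\]
By (S1), $\sum_j\zeta_j\Gamma_j$ is standard normal. Also $\|\alpha\|,\|\beta\|\le\sqrt k$. So \eqref{grad} and \eqref{change} give
\[
\la G(u_I),e_0\ra=\sum_j\zeta_j\Gamma_j+\zeta_I\bigl(\la\alpha,\xi_I\ra-\Gamma_I\bigr)=\OP(1),
\]
and hence
\[
Y:=\la G(u_I),q_0-e_0\ra=\la\beta,\xi_I\ra+\OP(1)=\OP(s).
\]
It follows that, uniformly in $j\ne I$,
\begin{align*}
\la G(v_I),e_I\ra&=\la\alpha,\xi_I\ra+\OP(sN^{-1/4}),\\
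\la G(v_I),e_j\ra&=\Gamma_j+\zeta_jY+\OP(sN^{-1/4}).
\end{align*}
If $|\zeta_j|\le s^{-10}$, the second expression is at most $\Gamma_j+\OP(s^{-9})$. The remaining indices form a deterministic set with at most $s^{20}$ elements. On that set $\max|\Gamma_j|=\oP(s)$, so the second expression is at most $|\la\beta,\xi_I\ra|+\oP(s)$. For suitable $\ve_n$ and $\delta_n$, then, \eqref{two} implies that $\la G(v_I),v_j-v_I\ra=\la G(v_I),e_j-e_I\ra<0$ for all $j\ne I$.
\end{proof}

\begin{theorem}\label{positive}
Let $k\ge2$ and $z_n\in\R^n$.
\begin{enumerate}
\item If $\|z_n\|\to\tau<\infty$ and $d_k(\tau)>1$, then $p_k(\Delta_n+z_n)\to1$.
\item If $\|z_n\|\to\infty$, then $\liminf p_k(\Delta_n+z_n)\ge1/2$. If moreover $\|z_n\|/\sqrt{\log n}$ tends to $0$ or to $\infty$, then $p_k(\Delta_n+z_n)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For the moment, evaluate $\alpha$ and $\beta$ at $\tau$. Let $d_k(\tau)\,\omega'$ be the point of the ray $\{\alpha+\mu(\alpha-\beta):\mu\ge0\}$ nearest to the origin. If it corresponds to some $\mu>0$, then $\omega'\perp\alpha-\beta$, so $\la\beta,\omega'\ra=\la\alpha,\omega'\ra=d_k(\tau)$. If it corresponds to $\mu=0$, then $\omega'=\alpha/\|\alpha\|$ and $\la\alpha-\beta,\omega'\ra\ge0$. In both cases, using \eqref{gram} in the second,
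\[
0\le\la\beta,\omega'\ra\le\la\alpha,\omega'\ra=d_k(\tau).
\]
Moving $\omega'$ slightly in the direction $\alpha-\beta$ and normalizing, we get a unit vector $\omega$ with $\la\alpha,\omega\ra>\max\{1,|\la\beta,\omega\ra|\}$. Use this $\omega$ for all $n$. We have $t\to\tau$, $\xi_I=s\omega+\oP(s)$ and $\max_j\Gamma_j=s+\oP(s)$. So \eqref{two} holds with probability tending to one.

(2) Take $\omega=\alpha/\|\alpha\|$, so that $\la\alpha,\xi_I\ra=\|\alpha\|L_I$. By \eqref{gram}, $\beta\to0$. The second inequality in \eqref{two} therefore holds with probability tending to one. For the first we may assume, passing to subsequences, that $t/s$ converges in $[0,\infty]$.

Suppose that the limit is finite. Then $(\|\alpha\|-1)L_I\ge cs/t^2\ge c'/s$ with probability tending to one, and this dominates $\ve_n$. By (S1) the variables $L_I=\max_jL_j$ and $\max_j\Gamma_j$ are exchangeable, so $L_I\ge\max_j\Gamma_j$ with probability at least $1/2$. This gives the bound $1/2$. If the limit is zero, then $s/t^2$ also dominates $L_I-\max_j\Gamma_j$, which is $\OP(1/s)$ by (G3). So the probability tends to one.

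Suppose now that $t/s\to\infty$. The correlation in (S1) is $\varrho=b^2/\|\alpha\|=1-O(t^{-2})$. Write $L_j=\varrho\Gamma_j+\sqrt{1-\varrho^2}\,\chi_j$, with $\chi$ a standard Gaussian vector independent of $\Gamma$. Let $J$ attain $\max_{j\ne I}\Gamma_j$. It is the index of one of the two largest $\Gamma_j$, so $\chi_J=\OP(1)$ and
\[
\Gamma_J-L_J=\OP(s/t^2+1/t)=\oP(1/s).
\]
Since $J\ne I$, the difference $L_I-L_J$ is at least the gap between the two largest $L_j$. By (G3), the first inequality in \eqref{two} holds with probability tending to one.
\end{proof}

By Lemma \ref{degree}, part (1) applies for every $k\ge2$ when $\tau\le1$. In particular it covers all translates of $\Delta_n$ that contain the origin, and it extends the theorem of \cite{PSZ} to the degrees $2$, $3$ and $4$.

We turn to the simplices $\Delta_n+\tau a$ with $\tau>1$. Call $(1+\tau)a$ the apex, and call the other $n$ vertices the base. At the apex, both the vector $G$ and the directions of the edges are the same as at the vertex $a$ of $\Delta_n$. So the apex is a relative maximum with the probability studied in \cite{PSZ}. This is the probability $f(n,\rho_n)$ that $n$ standard normal variables with common correlation $\rho_n=\frac{nk+k-1}{n(k+1)+k-1}$ are all positive. By \cite[Theorem 2.1]{PSZ},
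\begin{equation}\label{apex}
f(n,\rho_n)=n^{-1/k+o(1)} .
\end{equation}

For $i,j\le n$ we have
\[
\la a_i+\tau a,a_j+\tau a\ra=\delta_{ij}+t^2,\qquad t^2=\frac{n\tau^2-2\tau-1}{n+1}.
\]
For large $n$, a linear isometry therefore identifies the base exactly with the model $u_1,\dots,u_n$ of Section 2. From now on $M=n$. The barycenter of the base is $(\tau-1/n)a$. So the apex becomes $\frac{1+\tau}{\tau-1/n}\bigl(tq_0+\frac1n\sum_{j\ge1}q_j\bigr)$. For fixed $\tau$ we have $t=\tau+O(1/n)$, and the edge from $u_i$ to the apex is
\begin{equation}\label{edge}
q_0-q_i+y_n,\qquad\text{with } \|y_n\|=O(n^{-1/2})\text{ and $y_n$ independent of $i$}.
\end{equation}

\begin{theorem}\label{negative}
Fix $k$ and $\tau$ with $d_k(\tau)<1$, and let
\[
\gamma_k(\tau)=\sup_{\mu>0}\frac{1-V_\tau(\mu)^{1/2}}{\mu\sqrt k}\,(1+\tau^{-2})^{\frac{k-1}2}\in(0,\infty).
\]
The probability that $P$ has a relative maximum at some vertex of the base of $\Delta_n+\tau a$ is $n^{-\gamma_k(\tau)^2+o(1)}$. Consequently
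\[
p_k(\Delta_n+\tau a)=n^{-\min\{1/k,\ \gamma_k(\tau)^2\}+o(1)} .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{degree}, $k\ge11$ and $\tau>1$. The supremum is finite because $V_\tau(0)>1$. Fix $0<\ve<1/2$, and let $E_n$ be the event that, for all $i\le n$,
\[
|\la G(u_i),y_n\ra|\le1\qquad\text{and}\qquad\max_{j\notin\{0,i\}}\la G(u_i),q_j\ra\ge(1-\ve)s .
\]
Then $\PP(E_n^c)\le2ne^{-cn}+n\,\Phi((1-\ve)s)^{n-1}$, which decays faster than every power of $n$.

We begin with the upper bound. Suppose that $E_n$ holds and $u_i$ is a relative maximum. By \eqref{grad} and \eqref{edge},
\[
\la\alpha,\xi_i\ra\ge(1-\ve)s\qquad\text{and}\qquad\la\alpha-\beta,\xi_i\ra-\sqrt k\,b\,\xi_0\ge-1 .
\]
Fix $\mu>0$ with $V_\tau(\mu)<1$. Put $\sigma_1=V_t(\mu)^{1/2}$ and $\sigma_0=\mu\sqrt k\,b$, so that $0<\sigma_1<1$ for large $n$. Take $\omega=(\alpha+\mu(\alpha-\beta))/\sigma_1$. Adding $\mu$ times the second inequality to the first gives, for large $n$,
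\begin{equation}\label{rare}
\sigma_1L_I-\sigma_0\xi_0\ge(1-2\ve)s .
\end{equation}
We have $\E e^{sL_I}\le ne^{s^2/2}=e^{s^2}$. By Jensen's inequality, $\E e^{xL_I}\le e^{xs}$ for $0\le x\le s$. Let $\vartheta=(1-\sigma_1)s/\sigma_0^2$. By \eqref{V}, $\sigma_0^2\ge1-\sigma_1^2\ge\sigma_1(1-\sigma_1)$, so $\vartheta\sigma_1\le s$. Since $\xi_0$ is independent of $L_I$, the probability of \eqref{rare} is at most
\[
\exp\Bigl(\vartheta\sigma_1s+\tfrac12\vartheta^2\sigma_0^2-\vartheta(1-2\ve)s\Bigr)=n^{-(1-\sigma_1)^2/\sigma_0^2+O(\ve)} .
\]
Let $n\to\infty$, then let $\ve\to0$, and then optimize over $\mu$. This gives the upper bound.

For the lower bound fix $\gamma>\gamma_k(\tau)$. We claim that, with $\alpha,\beta,b$ evaluated at $\tau$, some $\omega$ with $\|\omega\|\le1$ satisfies
\begin{equation}\label{feasible}
\la\alpha,\omega\ra-1>0\qquad\text{and}\qquad\la\alpha-\beta,\omega\ra+\sqrt k\,b\,\gamma>0 .
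\end{equation}
Otherwise the convex set formed by these pairs of numbers can be separated from the open positive quadrant. This yields $\mu_0,\mu\ge0$, not both zero, such that
\[
\|\mu_0\alpha+\mu(\alpha-\beta)\|-\mu_0+\mu\sqrt k\,b\,\gamma\le0 .
\]
Clearly $\mu_0>0$, so we may take $\mu_0=1$. Then $\mu=0$ contradicts $\|\alpha\|>1$, and $\mu>0$ contradicts $\gamma>\gamma_k(\tau)$. The claim follows. Since $k>2$, we can add a vector orthogonal to $\alpha$ and $\beta$ and assume that $\|\omega\|=1$.

Select $I$ with this $\omega$, and let $F_n$ be the event that
\[
\la\alpha,\xi_I\ra>\max_j\Gamma_j\qquad\text{and}\qquad\la\alpha-\beta,\xi_I\ra+\sqrt k\,b\,\gamma s>1 .
\]
By (S1), (S2) and \eqref{feasible}, $F_n$ is independent of $\xi_0$ and $\PP(F_n)\to1$. On $E_n\cap F_n\cap\{\xi_0\le-\gamma s\}$ the derivative of $P$ is negative along every edge leaving $u_I$. This event has probability at least
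\[
\PP(F_n)\,\Phi(-\gamma s)-\PP(E_n^c)=n^{-\gamma^2+o(1)} .
\]
Letting $\gamma\downarrow\gamma_k(\tau)$ proves the first assertion. The second follows from \eqref{apex}.
\end{proof}

Theorems \ref{positive} and \ref{negative} decide every length $\tau$ with $d_k(\tau)\ne1$. Either $p_k\to1$ for all translations of that limiting length, or $p_k\to0$ for the translation towards a vertex.

The trivial bound $p_k(\Delta_n+\tau a)\ge f(n,\rho_n)$ can be asymptotically an equality. Take $\tau=\sqrt k$ and $\mu=1/\sqrt k$. As $k\to\infty$, \eqref{V} gives $V_\tau(\mu)\to1-1/e$, so
\[
\liminf_{k\to\infty}\gamma_k(\sqrt k)\ge\sqrt e\,\bigl(1-\sqrt{1-1/e}\,\bigr)>\tfrac13 .
\]
For every sufficiently large fixed $k$ we thus have $\gamma_k(\sqrt k)^2>1/k$, and therefore
\[
p_k(\Delta_n+\sqrt k\,a)=(1+o(1))\,f(n,\rho_n)\qquad(n\to\infty).
\]

Next we show that the scale $\sqrt{\log n}$ in Theorem \ref{positive} is a real exception.

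\begin{proposition}\label{window}
For every $k\ge2$ and $\kappa>0$, $\ \limsup_n p_k\bigl(\Delta_n+\kappa\sqrt{\log n}\,a\bigr)<1$.
\end{proposition}

\begin{proof}
By \eqref{apex} we may ignore the apex. The base is the model of Section 2 with $t\sim\kappa\sqrt{\log n}$. Since $\alpha_1=b$, formulas \eqref{grad} give
\[
\la G(u_i),q_j-q_i\ra=b(\xi_{j,1}-\xi_{i,1})+\sigma Z_{ij},\qquad\sigma^2=1+\|\alpha\|^2-2b^2\sim\frac{3(k-1)}{t^2}.
\]
The $Z_{ij}$ are standard normal and independent of the numbers $X_i=\xi_{i,1}$. Condition on the latter, and relabel so that $X_1>X_2>\cdots$. The variables $Z_{21},Z_{31},\dots,Z_{n1}$ involve disjoint sets of coefficients. The variable $Z_{12}$ shares a coefficient only with $Z_{21}$, namely that of $x_0^{k-2}x_1x_2$, and these two are positively correlated. Recall that positively correlated normal variables are at least as likely as independent ones to exceed given levels simultaneously.

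Hence the conditional probability that $P$ increases from $u_1$ towards $u_2$, and from every other $u_i$ towards $u_1$, is at least
\begin{equation}\label{product}
\Phi\bigl(-\lambda(X_1-X_2)\bigr)\prod_{i\ge2}\Phi\bigl(\lambda(X_1-X_i)\bigr),\qquad\lambda=b/\sigma\asymp s .
\end{equation}
On this event no vertex of the base is a relative maximum. It suffices to show that the logarithm of \eqref{product} is $\OP(1)$.

For the first factor this follows from (G3). For the others, $-\log\Phi(\lambda u)\le Ce^{-2su}$ when $u\ge0$. With $\ell$ as in (G3),
\[
\sum_ie^{-2s(X_1-X_i)}\le\max\{1,e^{2s(\ell-X_1)}\}\sum_i\min\{1,e^{2s(X_i-\ell)}\}.
\]
The maximum is $\OP(1)$. The last sum has mean at most $1+n\phi(\ell)\int_0^\infty e^{-(2s-\ell)u}\,du=O(1)$.
\end{proof}

We can now state the threshold.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item Let $2\le k\le10$. Then $p_k(\Delta_n+z_n)\to1$ whenever $\|z_n\|=o(\sqrt{\log n})$, and
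\[
\liminf_{n\to\infty}\ \inf_{z\in\R^n}p_k(\Delta_n+z)\ge\tfrac12 .
\]
\item Let $k\ge11$. Then $p_k\bigl(\Delta_n+\frac35(k-1)a\bigr)=n^{-\theta+o(1)}$, where
\[
\theta=\min\bigl\{1/k,\ \gamma_k\bigl(\tfrac35(k-1)\bigr)^2\bigr\}>0 .
\]
\end{enumerate}
In particular, for $k\ge2$, the infimum of $p_k$ over all $n$ and all regular $n$-simplices in $\R^n$ is positive if and only if $k\le10$.
\end{theorem}

\begin{proof}
For (1), pass to subsequences along which $\|z_n\|$ converges in $[0,\infty]$, and apply Lemma \ref{degree} and Theorem \ref{positive}. Part (2) follows from Lemma \ref{degree} and Theorem \ref{negative}. Up to a linear isometry and a homothety, every regular $n$-simplex in $\R^n$ is a translate of $\Delta_n$. Proposition \ref{lower} takes care of the finitely many small dimensions.
\end{proof}

We do not know the best constant in place of $1/2$. By Proposition \ref{window} it is smaller than one.

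\section{Zero-centered simplices and symmetric norms}

In a regular simplex the height of the apex is tied to the size of the base. Once we are free to raise the apex, the obstruction appears in every degree, and for any base of large Gaussian width.

\begin{lemma}\label{pyramid}
There are constants $t_0\ge2$ and $c,C>0$, depending only on $k\ge2$, with the following property. Let $e$ be a unit vector, $B$ a nonempty finite subset of the unit ball of $e^\perp$, and $y_0$ a point of that ball. Put $w=\E\max_{y\in B}\la g,y\ra$, and let $t\ge t_0$ and $T\ge t^2$. Let $K$ be a convex set containing the points $Te+y_0$ and $te+y$, $y\in B$. Then the probability that $P$ has a maximum relative to $K$ at one of these points is at most $C\exp(-cw^2/T^2)$.
\end{lemma}

\begin{proof}
We may assume that $w\ge1$. All implicit constants in this proof depend only on $k$.

Consider first $v=Te+y_0$. By \eqref{cov} we can write $G(v)=g+\sqrt{k-1}\,g'\hat v$, with $g'$ standard normal. If $v$ is a relative maximum, then $\la G(v),te+y-v\ra\le0$ for all $y\in B$. Hence
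\[
\max_{y\in B}\la g,y\ra\le\sqrt k\,|g'|+|\la G(v),v-te\ra| .
\]
By (G2), the left side is at least $w/2$ outside an event of probability $e^{-w^2/8}$. The two normal variables on the right have variances at most $kT^2$. This proves the bound for $Te+y_0$.

For the other points write
\[
P(xe+y)=\sum_{l=0}^kx^{k-l}Q_l(y)\qquad(x\in\R,\ y\in e^\perp).
\]
Each $Q_l$ is $\binom kl^{1/2}$ times a Gaussian $l$-homogeneous polynomial on $e^\perp$. The set $B'=B\cup\{0,y_0\}$ has Gaussian width at most $w+2\le3w$. For $l\ge1$, use \eqref{lip} and (G1) to compare the family $\la\nabla Q_l(y),y'\ra$, indexed by $y,y'\in B'$, with a constant multiple of $\la g,y\ra+\la\tilde g,y'\ra$. Here $\tilde g$ is an independent copy of $g$. The family is symmetric in law and contains zero, so its maximum modulus has mean at most $Cw$. By (G2), outside an event of probability at most $C\exp(-cw^2/t^4)$, we have
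\begin{equation}\label{good}
\max_{1\le l\le k}\ \max_{y,y'\in B'}|\la\nabla Q_l(y),y'\ra|\le Cw,\qquad\max_{y\in B}Q_1(y)\ge\frac w2,\qquad|Q_0|\le\frac w{t^2}.
\end{equation}
Since $t^4\le T^2$, it remains to show that \eqref{good} excludes a relative maximum at $v=te+y$ for every $y\in B$.

By Euler's identity, \eqref{good} gives $|Q_l|\le Cw$ on $B'$ for $l\ge1$. So for $y'\in B'$,
\begin{align}
\la\nabla P(v),y'\ra&=t^{k-1}\bigl(Q_1(y')+O(w/t)\bigr),\label{along}\\
\la\nabla P(v),e\ra&=t^{k-2}\bigl((k-1)Q_1(y)+O(w/t)\bigr).\label{up}
\end{align}
Suppose that $v$ is a relative maximum. Compare it with $te+y'$, where $y'$ maximizes $Q_1$ on $B$. By \eqref{along}, $Q_1(y)\ge w/2-O(w/t)$. If $t_0$ is large enough, \eqref{up} then gives $\la\nabla P(v),e\ra\ge t^{k-2}w/4$. Using \eqref{along} once more,
\[
\la\nabla P(v),Te+y_0-v\ra\ge\tfrac14(T-t)t^{k-2}w-Ct^{k-1}w\ge t^{k-1}w\Bigl(\frac{t-1}4-C\Bigr).
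\]
This is positive for large $t_0$, a contradiction.
\end{proof}

\begin{theorem}\label{examples}
For every $k\ge2$ there are $c,C>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item There is an $n$-simplex $\Sigma_n\subset\R^n$ with barycenter at the origin and all edge lengths between $\sqrt2$ and $C$, such that
\[
c/n\le p_k(\Sigma_n)\le n^{-c}.
\]
It is obtained by stretching $\Delta_n$ in a single direction.
\item There is a polytope $K_n\subset\R^n$ that is the unit ball of a norm invariant under permutations and sign changes of the coordinates, such that
\[
e^{-Cn}\le p_k(K_n)\le e^{-cn}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_0$ be as in Lemma \ref{pyramid}, and put $T=4t_0^2$.

(1) Split $\{3,\dots,N\}$ into sets $J_+$ and $J_-$ of sizes $n_+\le n_-\le n_++1$. Put $t_-=t_0$ and $t_+=t_0n_-/n_+\le2t_0$. Define $h\in\R^N$ by
\[
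h_1=T,\qquad h_2=-T,\qquad h_i=\pm t_\pm\quad(i\in J_\pm).
\]
The coordinates of $h$ sum to zero, so $h\in S$ and $\la h,a_i\ra=h_i$. Let $e_0$ be a unit vector orthogonal to $S$. Let $\Sigma_n$ be the image of $\Delta_n$ under the linear map $x\mapsto x+\la h,x\ra e_0$, regarded as a subset of the $n$-dimensional space it spans. Up to a linear isometry, this map fixes $h^\perp$ and multiplies $h$ by $(1+\|h\|^2)^{1/2}$. The vertices $a_i+h_ie_0$ sum to zero, and the squared edge lengths $2+(h_i-h_j)^2$ lie in $[2,2+4T^2]$.

Apply Lemma \ref{pyramid} with $e=e_0$, $t=t_+$, $y_0=a_1$ and $B=\{a_i:i\in J_+\}$. Apply it again with $e=-e_0$, $t=t_-$, $y_0=a_2$ and $B=\{a_i:i\in J_-\}$. The two applications cover all the vertices. In each of them $w$ is the expected maximum of $n_\pm$ independent standard normal variables, so $w^2\ge c\log n$. This gives the upper bound, and the lower bound is Proposition \ref{lower}.

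(2) Let $B_i$ be the set of $y\in\R^n$ with $y_i=0$ and $|y_j|=(n-1)^{-1/2}$ for $j\ne i$. Let $K_n$ be the convex hull of the points
\[
\pm Te_i\qquad\text{and}\qquad\pm t_0e_i+y\qquad(1\le i\le n,\ y\in B_i).
\]
It has the required symmetries and contains the origin in its interior. Each $B_i$ has Gaussian width $\sqrt{2(n-1)/\pi}$. Applying Lemma \ref{pyramid} with $e=\pm e_i$, $B=B_i$ and $y_0=0$ gives $p_k(K_n)\le2nCe^{-cn}$. Since $K_n$ has at most $2n(1+2^{n-1})$ vertices, the lower bound again follows from Proposition \ref{lower}.
\end{proof}

Since $-P$ has the same law as $P$, outside an event of exponentially small probability no vertex of $K_n$ is a relative extremum of either kind. In particular $P$ does not attain its norm at a vertex. This cannot be blamed on the choice of the Euclidean structure that defines the measure: up to scaling, it is the only one invariant under the isometries of the norm.

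In all our examples with $p_k\to0$, the vertices lie at different distances from the origin. We do not know whether $p_k$ can tend to zero along polytopes inscribed in a sphere centered at the origin.

\end{document}
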